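# Sharp grid-size thresholds for the number of subproblems in epsilon-constraint methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive epsilon-constraint method of Laumanns, Thiele and Zitzler draws a grid through the Pareto front and charges its single-objective subproblems to the cells of this grid. This paper asks how many subproblems are really needed when the front has $k$ points and the grid has $G$ cells. For a fixed number $m\ge4$ of objectives and an exact single-objective solver, the known bounds are $O(G)$ and $O(k^{\lfloor m/2\rfloor})$. We prove that an existing scheme needs only

$$O\Big(k^{1+\frac{m-2}{d(d+1)}}\,(G/k)^{\frac{d-1}{d+1}}\Big)$$

subproblems, for every fixed integer $d\ge2$. For $G=k^{m/2}$, for example, this gives $O(k^{(m+1)/3})$. We also prove lower bounds for all deterministic methods that see the problem only through box-constrained lexicographic subproblems. For every integer $s$ with $2\le s\le m/2$, we obtain the exact exponent of the smallest grid that can force such a method to solve $\Omega(k^s)$ subproblems. For $G=k^{1+\gamma}$ with any fixed $\gamma>0$, the worst-case exponent is determined to within $1/3$, and it is determined exactly for four and five objectives.

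*Keywords:* Multiple objective optimization; Pareto front; Epsilon-constraint method; Local lower bounds; Entropy

## 1. Introduction

The epsilon-constraint method [8] generates a Pareto front by optimizing one objective under varying bounds on the others. Each choice of bounds costs one run of a single-objective solver, so the number of runs is the natural measure of a scheme for varying them. Laumanns, Thiele and Zitzler [11] proposed to take the bounds from the Pareto-optimal vectors found so far. For $m$ objectives, these values form a grid in the $m-1$ constrained objectives. A front of $k$ vectors produces at most $(k+1)^{m-1}$ cells, and counting cells gives their bound of $O(k^{m-1})$ runs.

Later work has lowered the exponent. Dächert and Klamroth [4] obtained a linear bound for three objectives. Klamroth, Lacour and Vanderpooten [10] obtained $O(k^{\lfloor m/2\rfloor})$ in general, using results from computational geometry [3,9]. As a function of $k$ alone, this is the correct order.

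The actual number $G$ of cells plays no role in these bounds. Yet it varies widely, because vectors with a common objective value share a grid hyperplane. If the constrained objectives count things such as vehicles, late jobs or open facilities, many vectors share each value, and $G$ can be anywhere between order $k$ and order $k^{m-1}$. One run per cell always suffices. How many runs are necessary for a grid of a given size? In particular, how large must the grid be before $k^2$, $k^3$ or $k^4$ runs can be necessary? We know of no published bound in terms of $k$ and $G$ that improves on $O(\min\{G,k^{\lfloor m/2\rfloor}\})$.

We answer the second question exactly, and the first up to $1/3$ in the exponent, for fixed $m\ge4$ and deterministic methods using the exact solver of [11]. Split $m-2$ into $t\le\lfloor m/2\rfloor-1$ parts $g_1,\dots,g_t$ that are as equal as possible, and let $\gamma_t=\sum_q g_q/(g_q-1)$. For grids with at most $k^{1+\gamma_t}$ cells, $\Theta(k^{1+t})$ runs are necessary and sufficient in the worst case. Any smaller grid exponent permits polynomially fewer runs. It follows that, for $G=k^{1+\gamma}$, both earlier bounds can be improved by a power of $k$ whenever $0<\gamma<\gamma_{\lfloor m/2\rfloor-1}$, and that no improvement is possible for larger $\gamma$. No assumption is made on the values of the optimized objective or on the proportions of the grid.

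The upper bounds are attained by the scheme of [10], which needs to know neither $k$ nor $G$. The new part is its analysis. We write the corners of the search region in binary and show that each coordinate of a corner can be recovered from two groups of leading bits, each of which takes only $O(k)$ values. We then estimate the entropy of a random corner by revealing these groups in random order.

Several ideas in this argument have precedents. Recovering coordinates in random order is the principle of the satisfiability coding lemma [13] and of the Caro–Wei proof of Turán's theorem (see [1]). Its combination with the chain rule for entropy is used in [14], and the recovery property resembles that of locally recoverable codes [7]. Questions of a similar kind have been studied for Delaunay triangulations of well-spread point sets [2,6] and for the conversion between Boolean normal forms [12].

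## 2. Problem scenario

We maximize $f=(f_1,\dots,f_m):X\to\mathbb R^m$ over a finite nonempty set $X$. The *Pareto front* $F^*$ is the set of maximal elements of $f(X)$ in the componentwise order, and $k=|F^*|$. The task is to find one decision vector for each element of $F^*$. For vectors, $y>u$ means strict inequality in every component.

Throughout, $m\ge4$ is fixed and $n=m-2$. Logarithms are binary. Constants in asymptotic notation may depend on $m$ and on the fixed parameters $d$ and $\gamma$ used below.

**Definition 1** (*Grid size*). Let $r_i$ be the number of distinct values of the $i$th component on $F^*$. The *grid size* of the problem is

$$G=\prod_{i=2}^m(r_i+1).$$

This is the number of cells in the final grid of [11] when coinciding hyperplanes are counted once. Two Pareto-optimal vectors cannot differ in the first component only. Hence $k\le G\le(k+1)^{m-1}$.

As in [11], the procedure $opt(f,\epsilon,\epsilon')$ returns an optimal solution of

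$$\operatorname{lex\,max}\ f(x)\quad\text{subject to}\quad \epsilon_i<f_i(x)\le\epsilon_i'\ \ (2\le i\le m),\quad x\in X,$$

or *null* if this problem is infeasible. Infinite bounds are allowed.

**Definition 2** (*Worst-case number of calls*). A *generating method* is a deterministic algorithm that learns about $X$ and $f$ only by calling $opt$. We denote by $K(k,G)$ the smallest number of calls within which some generating method solves every problem with at most $k$ Pareto-optimal vectors and grid size at most $G$.

The lower bounds below remain valid if a call may also bound $f_1$ and may choose the lexicographic order. They do not apply to subproblems with disjunctive constraints, such as those of [15].

## 3. Limits of any generating method

A method must find the front and also make sure that nothing is missing. The following example has a small front but many places where a further vector could be hidden. When all its blocks have size two, it is the familiar product of planar staircases (cf. [9]).

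**Example 1.** Partition the objectives into blocks $I_0=\{1,2\},I_1,\dots,I_t$ of sizes $g_0=2$ and $g_1,\dots,g_t\ge2$. Choose integers $\rho_0,\dots,\rho_t\ge2$. Let $Q$ be the set of integer vectors $y$ with $0\le y_i<\rho_q$ for all $q$ and all $i\in I_q$. Put

$$D=\Big\{y\in Q:\sum_{i\in I_q}y_i\le\rho_q-2\text{ for some }q\Big\},$$

$$Z=\Big\{z\in Q:\sum_{i\in I_q}z_i=\rho_q-1\text{ for all }q\Big\}.$$

The *block problems* have $f(x)=x$ and either $X=D$ or $X=D\cup\{z\}$ for one $z\in Z$.

The set $D$ is closed downwards in $Q$ and disjoint from $Z$. Decreasing a positive component of any $z\in Z$ by one gives an element of $D$.

**Proposition 1.** *Every block problem has at most $1+\sum_{q=0}^t\rho_q^{g_q-1}$ Pareto-optimal vectors and grid size at most $(\rho_0+1)\prod_{q=1}^t(\rho_q+1)^{g_q}$. In the problem $D\cup\{z\}$, the vector $z$ is Pareto-optimal.*

**Proof.** A maximal element of $D$ has sum exactly $\rho_q-2$ in some block $I_q$, and its components outside this block are as large as possible. For given $q$ there are at most $\rho_q^{g_q-1}$ such vectors. The bound on the grid size follows from $r_i\le\rho_q$ for $i\in I_q$. Finally, no element of $D$ dominates $z$, because $D$ is closed downwards and $z\notin D$. □

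The next argument adapts to $opt$ an observation made by Ehlers [5] for feasibility tests.

**Proposition 2.** *A generating method that solves all block problems with given parameters makes $\Omega\big(\prod_{q=0}^t\rho_q^{g_q-1}\big)$ calls on the problem $D$.*

**Proof.** Say that a call *detects* $z\in Z$ if its answers for $D$ and $D\cup\{z\}$ differ, that is, if the second answer is $z$. Every $z$ must be detected by some call of the run on $D$. Otherwise the method would give the same output for two problems with different fronts.

We show that one call detects at most $m$ vectors. The points of $Q$ satisfying its constraints form a box $Q'$, which we may assume to be nonempty. Let $c$ be its lower corner. If $D\cap Q'$ is empty, the only possible element of $Z\cap Q'$ is $c$.

Otherwise $c\in D$. Let $y$ be the answer for $D$, and let $z$ be detected. Let $i$ be the last index, in the lexicographic order of the call, with $z_i>c_i$. Decreasing $z_i$ by one gives a vector $z'\in D\cap Q'$, so $z'\le_{\rm lex}y<_{\rm lex}z$. Thus $y$ agrees with $z$ before position $i$, and $y_i\in\{z_i-1,z_i\}$. The value $y_i=z_i$ is impossible, since the later components of $z$ are the smallest ones in $Q'$. Hence $z$ is determined by $y$, $c$ and $i$, which leaves at most $m$ possibilities.

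The method therefore makes at least $|Z|/m$ calls, and

$$|Z|=\prod_{q=0}^t\binom{\rho_q+g_q-2}{g_q-1}\ge\prod_{q=0}^t\frac{\rho_q^{g_q-1}}{(g_q-1)!}.\qquad\square$$

A block of $g$ constrained objectives that contributes about $k$ vectors to the front multiplies the number of calls by about $k$ and the grid size by about $k^{g/(g-1)}$. The block $I_0$ multiplies both by about $k$, because the first objective does not enter the grid. We show next that no other arrangement of the front reaches the same integer power of $k$ with a substantially smaller grid.

## 4. A new bound in terms of the grid size

### 4.1. The algorithm

Let $Y\subset\mathbb R^m$ be finite. A vector $u\in(\mathbb R\cup\{-\infty\})^m$ is *uncovered* by $Y$ if there is no $y\in Y$ with $y>u$. The minimal uncovered vectors are the *local lower bounds* of $Y$. We denote their set by $L(Y)$.

An uncovered vector remains uncovered when each component is rounded down to a value occurring in that component in $Y$, or to $-\infty$ if there is no such value. Hence $L(Y)$ is finite, its elements have only such components, and every uncovered vector lies weakly above one of them.

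Algorithm 1 is the generic method of [10], written for maximization and for the procedure $opt$. We include its short correctness proof.

**Algorithm 1.** Epsilon-constraint method with local lower bounds

```
1: P := ∅; C := ∅
2: while there is a vector u in L(f(P)) \ C do
3:     x := opt(f, (u_2,...,u_m), (∞,...,∞))
4:     if x ≠ null and f_1(x) > u_1 then P := P ∪ {x}
5:     else C := C ∪ {u}
6: end while
```

Output: The set $P$

**Proposition 3** ([10]). *Algorithm 1 ends with $f(P)=F^*$ after at most $k+|L(F^*)|$ calls.*

**Proof.** Every returned solution is Pareto-optimal, since a dominating solution would be feasible and lexicographically larger. In line 4 we have $f(x)>u$, so $f(x)$ is new. In line 5, the vector $u$ is uncovered by $F^*$, while every smaller vector is already covered by $f(P)\subseteq F^*$. Thus $u\in L(F^*)$. This proves the bound.

Suppose that $y\in F^*\setminus f(P)$ at termination. No element of $f(P)$ is componentwise at least $y$. Decreasing all components of $y$ slightly therefore gives a vector uncovered by $f(P)$. Hence $y>u$ for some $u\in L(f(P))\subseteq C$, which contradicts $C\subseteq L(F^*)$. □

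### 4.2. Binary description of the local lower bounds

It remains to count $L=L(F^*)$. Replace the values in component $i$ by their ranks $1,\dots,r_i$, and replace $-\infty$ by $0$. Following [10], extend $F^*$ to a set $\hat F$ of $k+m$ points. For each $j$, add the point whose $j$th component is $0$ and whose $i$th component is $r_i+1$ for $i\ne j$. Every $u\in L$ is uncovered by $\hat F$.

For every $u\in L$ and every $j$ there is a *defining point* $p^j\in\hat F$ with

$$p^j_j=u_j,\qquad p^j_i>u_i\quad(i\ne j).$$

If $u_j=0$, take the $j$th added point. Otherwise, take a point that covers the vector obtained by decreasing $u_j$ by one. We fix such points for each $u$.

For $2\le i\le m$, write the $i$th component with $b_i=\lceil\log(r_i+2)\rceil$ binary digits, position $0$ being the least significant. A *bit* is a pair $(i,s)$ with $2\le i\le m$ and $0\le s<b_i$. It belongs to *column* $i$, and its value for $u$ is digit $s$ of $u_i$. Put

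$$\lambda=\log(k+m),\qquad \beta=\sum_{i=2}^m b_i\le\log G+m-1.\tag{1}$$

Fix $u\in L$. For distinct $i,j\in\{2,\dots,m\}$, let $\ell_{ji}$ be the highest position at which $u_i$ and $p^j_i$ differ. At this position $u_i$ has digit $0$ and $p^j_i$ has digit $1$. Consequently the number

$$\epsilon_{ji}=2^{\ell_{ji}}\big(\lfloor u_i/2^{\ell_{ji}}\rfloor+1\big)$$

satisfies $u_i<\epsilon_{ji}\le p^j_i$. Set $\ell_{jj}=0$, and call

$$V_j=\{(i,s):2\le i\le m,\ \ell_{ji}\le s<b_i\}$$

the *view* of $j$. It contains all of column $j$ and some leading bits of each other column.

The first objective has no bits and is treated separately. For $2\le j\le m$ define

$$\tau_j=\max\{p_1:p\in\hat F,\ p_j\ge u_j,\ p_i\ge\epsilon_{ji}\text{ for }i\ne1,j\}.$$

The point $p^j$ is admissible here, so $\tau_j>u_1$. Let $a$ be the first index that minimizes $\tau_j$, and put $J=\{2,\dots,m\}\setminus\{a\}$. Thus $|J|=n$. The *type* of $u$ consists of $a$ and the numbers $\ell_{ji}$.

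**Lemma 1.**

(i) *A vector $u\in L$ is determined by the values of all its bits.*

(ii) *Fix $j$ and the numbers $\ell_{ji}$, $2\le i\le m$. Among the vectors $u\in L$ with these numbers, the bits of $V_j$ take at most $2^\lambda$ joint values, and their values determine $\tau_j$.*

(iii) *Let $j\in J$, and let $u_i<\eta_i\le\epsilon_{ji}$ for all $i\ne1,j$. Then*

$$u_j=\max\{p_j:p\in\hat F,\ p_1\ge\tau_a,\ p_i\ge\eta_i\text{ for }i\ne1,j\}.\tag{2}$$

*In particular, within one type, $u_j$ is determined by the bits of $V_a$ together with the bits of $V_j$ outside column $j$.*

**Proof.** Two minimal vectors cannot differ in the first component only, which gives (i).

For (ii), the point $p^j$ determines $u_j$ and all digits of $u_i$ at positions $\ell_{ji}$ and higher, and there are $k+m$ choices for $p^j$. These digits determine the numbers $\epsilon_{ji}$ and hence, together with $u_j$, the number $\tau_j$.

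For (iii), a point attaining $\tau_j$ is admissible in (2), because $\tau_j\ge\tau_a$, and its $j$th component is at least $u_j$. Conversely, an admissible point exceeds $u$ in every component other than $j$. Since $u$ is uncovered, its $j$th component is at most $u_j$. The last assertion follows from (ii) and the choice $\eta_i=\epsilon_{ji}$. □

### 4.3. The running time

**Theorem 1.** *For fixed integers $m\ge4$ and $d\ge2$, Algorithm 1 solves a problem with $k$ Pareto-optimal vectors and grid size $G$ with*

$$O\Big(k^{1+\frac{m-2}{d(d+1)}}\,(G/k)^{\frac{d-1}{d+1}}\Big)$$

*calls of $opt$.*

**Proof.** Since $G\ge k$, it suffices by Proposition 3 to prove the bound for $|L|$. Put $A=d(d+1)$ and $B=d(d-1)\ge2$. For every real $g>0$,

$$B-(A-g)\Big(1-\frac1g\Big)=\frac{(g-d)(g-d-1)}{g}.\tag{3}$$

We first bound the number of vectors of one type. We then show that few types can come close to this bound, so that summing over all types costs only a constant factor.

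*Step 1: One type.* Fix a type shared by $N\ge1$ vectors, and choose $u$ uniformly among them. The *readers* of a bit $e$ are the elements of

$$R(e)=\{j\in J:e\in V_j\}.$$

Write $g(e)=|R(e)|$. Within a column, the sets $R(e)$ form a chain under inclusion. Every bit of a column $i\in J$ has $i$ as a reader. Let $W$ be the set of bits outside $V_a$. All of these lie in columns of $J$.

For an ordering $\pi$ of $J$, list the bits as follows. Begin with $V_a$ in a fixed order. Then, for each $j$ in the order $\pi$, append the bits of $V_j$ that are not yet listed, putting those of column $j$ last. Let $h_\pi(e)\in[0,1]$ be the entropy of the value of $e$ conditional on all earlier bits. Let $h(e)$ be its average over all $\pi$. The chain rule and Lemma 1(i), (ii) give

$$\sum_e h(e)=\log N,\qquad \sigma_j:=\lambda-\sum_{e\in V_j}h(e)\ge0\quad(2\le j\le m).\tag{4}$$

For the inequality, note that dropping the conditioning on bits outside $V_j$ cannot decrease $h_\pi(e)$, and the resulting terms sum to the joint entropy of $V_j$.

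Call a bit $e\in W$ in column $i$ *forced by $\pi$* if $i$ is the first element of $R(e)$ in $\pi$. Such a bit is listed after $V_a$ and after all bits of $V_i$ outside column $i$. Lemma 1(iii) then gives $h_\pi(e)=0$. A fraction $1/g(e)$ of the orderings force $e$, so

$$h(e)\le1-1/g(e)\qquad(e\in W).\tag{5}$$

Define

$$\sigma(e)=\begin{cases}B-(A-g(e))\,h(e)&\text{if }e\in W,\\ B-(B-g(e))\,h(e)&\text{if }e\in V_a,\end{cases}$$

$$\Delta=\sum_e\sigma(e)+\sum_{j\in J}\sigma_j+(A-B)\sigma_a.$$

Using (4) and $\sum_e g(e)h(e)=\sum_{j\in J}\sum_{e\in V_j}h(e)$, we obtain the identity

$$A\log N=(A-B+n)\lambda+B\beta-\Delta.\tag{6}$$

Call $e$ *regular* if $e\in W$ and $g(e)\in\{d,d+1\}$, and *irregular* otherwise. There are three cases for $\sigma(e)$.

- If $e$ is regular, then (3) and (5) give $\sigma(e)=(A-g(e))(1-1/g(e)-h(e))\ge1-1/g(e)-h(e)\ge0$.
- If $e\in W$ is irregular, then $\sigma(e)\ge2/n$. For $g(e)\le A$ this follows from (3) and (5). For $g(e)>A$ we even have $\sigma(e)\ge B$.
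- If $e\in V_a$, then $\sigma(e)\ge\min\{g(e),B\}$.

Thus every term of $\Delta$ is nonnegative. Moreover:

(a) At most $n\Delta/2$ irregular bits have a reader.

(b) The nonnegative numbers $1-1/g(e)-h(e)$, summed over the regular bits, total at most $\Delta$.

(c) We have $0\le\sigma_j\le\Delta$ for every $j\in J$.

*Step 2: Types with small $\Delta$.* We claim that there is a constant $C$, depending only on $m$ and $d$, such that

$$\ell_{ji}\le C\Delta\quad\text{or}\quad\ell_{ji}\ge b_i-C\Delta\qquad(2\le i,j\le m,\ i\ne j).\tag{7}$$

If $i=a$ or $j=a$, the $b_i-\ell_{ji}$ bits of $V_j$ in column $i$ lie in $V_a$ and have a reader. In this case (7) follows from (a). For $i,j\in J$, it suffices to show that all but $O(\Delta)$ bits of column $i$ have the same set of readers.

For $i\in R\subseteq J$, let $w(R,i)$ be the number of regular bits in column $i$ with reader set $R$. We first prove that, for some constant $C_1$,

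$$|w(R,i)-w(R,j)|\le C_1\Delta\qquad(i,j\in R).\tag{8}$$

Let $M$ be the number of regular bits and $\phi(\pi)$ the number of them forced by $\pi$. The average of $\phi$ is $\bar\phi=\sum_{e\text{ regular}}1/g(e)$. The sum $\sum_{e\in W}h_\pi(e)$ is the entropy of $u$ conditional on $V_a$, so it does not depend on $\pi$. By (a) and (b),

$$M-\bar\phi-\Delta\le\sum_{e\in W}h(e)=\sum_{e\in W}h_\pi(e)\le M-\phi(\pi)+n\Delta/2.$$

Hence $\phi(\pi)\le\bar\phi+O(\Delta)$ for each of the $n!$ orderings. Since $\bar\phi$ is their average, $|\phi(\pi)-\bar\phi|=O(\Delta)$ for all $\pi$.

Now let $i\ne j$ and $\{i,j\}\subseteq S\subseteq J$. Let $\pi$ list $J\setminus S$, then $i$, then $j$, and then the rest of $S$. Obtain $\pi'$ by exchanging $i$ and $j$. This exchange can change whether a bit is forced only in columns $i$ and $j$. A regular bit of column $i$ is forced by $\pi$ exactly when $R(e)\subseteq S$, and by $\pi'$ exactly when $R(e)\subseteq S\setminus\{j\}$. The symmetric statement holds for column $j$. Therefore

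$$\sum_{\{i,j\}\subseteq R\subseteq S}\big(w(R,i)-w(R,j)\big)=\phi(\pi)-\phi(\pi')=O(\Delta).$$

Induction on $|S|$ proves (8).

For $j\in J$, let $v_j$ and $v_j'$ be the numbers of regular bits in column $j$ with $d$ and with $d+1$ readers, respectively. By (a)–(c) and (8),

$$\begin{aligned}\lambda&=\sum_{R\ni j}\ \sum_{i\in R}w(R,i)\Big(1-\frac1{|R|}\Big)+O(\Delta)\\&=\sum_{R\ni j}(|R|-1)\,w(R,j)+O(\Delta)\\&=(d-1)v_j+d\,v_j'+O(\Delta).\end{aligned}\tag{9}$$

Because the reader sets of a column form a chain, each column has at most one reader set of each size. In view of (a), it remains to prove that $\min\{v_i,v_i'\}=O(\Delta)$ for every $i\in J$.

Suppose that both numbers exceed $C_1\Delta$. Let $R$ and $R'=R\cup\{c\}$ be the corresponding reader sets in column $i$. By (8), the set $R$ occurs in every column $j\in R$. Likewise $R'$ occurs in column $c$, and $v_c'=v_i'+O(\Delta)$.

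If $v_c>0$, the reader set $R''$ of size $d$ in column $c$ satisfies $c\in R''\subset R'$. Thus $R''\ne R$, and since $d\ge2$, it contains some $j\in R$. Column $j$ already has the reader set $R$ of size $d$, so $w(R'',j)=0$. By (8), $v_c\le C_1\Delta$, and this also holds if $v_c=0$. Comparing (9) for $i$ and for $c$ now gives $(d-1)v_i=O(\Delta)$. This proves (7).

*Step 3: Summation.* For an integer $q\ge1$, (7) shows that at most $m(2Cq+1)^{m^2}$ types have $q-1\le\Delta<q$. By (6),

$$|L|\le2^{((A-B+n)\lambda+B\beta)/A}\sum_{q\ge1}m(2Cq+1)^{m^2}\,2^{-(q-1)/A}.$$

The series converges. With (1) we obtain $|L|=O\big(k^{1+n/A}(G/k)^{B/A}\big)$, as claimed. □

## 5. Optimality results

We now compare Theorem 1 with the block problems. Grid sizes are written as $k^{1+\gamma}$, where $\gamma>0$ is fixed and $k$ tends to infinity.

### 5.1. The thresholds

For $1\le t\le\lfloor m/2\rfloor-1$, write $n=g_1+\dots+g_t$ with integer parts that differ by at most one. All parts are at least two. Put

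$$\gamma_t=\sum_{q=1}^t\frac{g_q}{g_q-1},\qquad\gamma_0=0.$$

When $t$ grows by one, a part is added and the other parts, taken in decreasing order, do not grow. Hence the numbers $\gamma_t$ are strictly increasing.

**Theorem 2.** *Fix $m\ge4$, an integer $1\le t\le\lfloor m/2\rfloor-1$, and $\gamma$ with $\gamma_{t-1}<\gamma\le\gamma_t$. Put $d=\lfloor(m-2)/t\rfloor$ and $\delta=(d-1)(\gamma_t-\gamma)$. Then*

$$K(k,k^{1+\gamma})=O\big(k^{1+t-\delta/(d+1)}\big),\qquad K(k,k^{1+\gamma})=\Omega\big(k^{1+t-\min\{1,\delta/d\}}\big).$$

*The two exponents differ by at most $1/(d+1)\le1/3$. In particular,*

$$K(k,k^{1+\gamma_t})=\Theta(k^{1+t}),$$

*and $\gamma_t$ is the smallest $\gamma$ for which $K(k,k^{1+\gamma})=\Omega(k^{1+t})$.*

**Proof.** Let $A$ and $B$ be as in the proof of Theorem 1. Every part $g_q$ equals $d$ or $d+1$, so (3) gives

$$g_q+B\,\frac{g_q}{g_q-1}=A.$$

Summing over $q$ yields $n+B\gamma_t=At$. The bound of Theorem 1 is increasing in both $k$ and $G$. For $G=k^{1+\gamma}$ its exponent is

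$$1+\frac{n+B\gamma}{A}=1+t-\frac{\delta}{d+1}.$$

For the lower bound, suppose first that $\delta<d$. Number the parts so that $g_1=d$. Put $\theta_1=1-\delta/d$, and put $\theta_q=1$ for all other $q\in\{0,\dots,t\}$. Use Example 1 with

$$\rho_q=\big\lfloor k^{\theta_q/(g_q-1)}/m\big\rfloor.$$

For large $k$ we have $\rho_q\ge2$ and $\rho_q+1\le k^{\theta_q/(g_q-1)}$. By Proposition 1, the block problems have at most $1+(t+1)k/m\le k$ Pareto-optimal vectors. Their grid size is at most

$$k\prod_{q=1}^t k^{\theta_qg_q/(g_q-1)}=k^{1+\gamma_t-\delta/(d-1)}=k^{1+\gamma}.$$

Proposition 2 gives $\Omega(k^{1+t-\delta/d})$ calls.

Suppose now that $\delta\ge d$. Then $t\ge2$, because for $t=1$ we have $\delta<(d-1)\gamma_1=d$. The case already proved, applied to $t-1$ and $\gamma_{t-1}$, gives

$$K(k,k^{1+\gamma})\ge K(k,k^{1+\gamma_{t-1}})=\Omega(k^t).$$

The exponents differ by $\min\{1,\delta/d\}-\delta/(d+1)$. This is largest at $\delta=d$, where it equals $1/(d+1)$. Finally, the upper exponent is below $1+t$ whenever $\gamma<\gamma_t$. Since $K$ is monotone in $G$, the last assertion follows. □

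**Table 1.** Exponent $1+\gamma_t$ of the smallest grid that can force a given order of calls. A dash means that no grid can force this order.

| Calls | $m=4$ | $m=5$ | $m=6$ | $m=7$ | $m=8$ | $m=9$ | $m=10$ |
|---|---|---|---|---|---|---|---|
| $k^2$ | 3 | 5/2 | 7/3 | 9/4 | 11/5 | 13/6 | 15/7 |
| $k^3$ | – | – | 5 | 9/2 | 4 | 23/6 | 11/3 |
| $k^4$ | – | – | – | – | 7 | 13/2 | 6 |
| $k^5$ | – | – | – | – | – | – | 9 |

Table 1 lists the thresholds for up to ten objectives. The last threshold is $G=k^{m-1}$ for even $m$ and $G=k^{m-5/2}$ for odd $m$. It is known that $|L(Y)|=O(|Y|^{\lfloor m/2\rfloor})$ for every nonempty finite set $Y$ of mutually nondominated points [9,10]. Hence $K(k,G)=\Theta(k^{\lfloor m/2\rfloor})$ from the last threshold onwards.

### 5.2. Small grids

Below the first threshold, the gap in Theorem 2 can be closed.

**Theorem 3.** *For fixed $m\ge4$, Algorithm 1 makes $O\big(k(G/k)^{(m-3)/(m-2)}\big)$ calls. For fixed $\gamma$ with $0<\gamma\le(m-2)/(m-3)$,*

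$$K(k,k^{1+\gamma})=\Theta\big(k^{1+\gamma(m-3)/(m-2)}\big).$$

**Proof.** The lower bound is Theorem 2 with $t=1$.

For the upper bound, classify the vectors $u\in L$ only by $a$ and the numbers $\ell_i=\ell_{ai}$, $i\in J$. Column $i$ has $\ell_i$ bits outside $V_a$. Within one class, the bits of $V_a$ take at most $\min\{2^\lambda,2^{\beta-\sum\ell_i}\}$ joint values, and they determine $\tau_a$. Choose $j\in J$ with $\ell_j$ largest. By (2) with $\eta_i=u_i+1$, the value $u_j$ is determined by $V_a$ and the columns other than $j$. The size $N$ of a nonempty class therefore satisfies

$$\log N\le\min\Big\{\lambda,\ \beta-\sum_i\ell_i\Big\}+\sum_i\ell_i-\max_i\ell_i.$$

With $z_i=\ell_i-(\beta-\lambda)/n$, this becomes

$$\log N\le\frac{\lambda+(n-1)\beta}{n}-\psi(z),\qquad\psi(z)=\max_i z_i-\min\Big\{0,\sum_i z_i\Big\}.$$

We have $\psi(z)>0$ for $z\ne0$. This is clear if some $z_i$ is positive. Otherwise $\psi(z)$ is minus the sum of the $n-1\ge1$ smallest components of $z$, which is positive. Since $\psi$ is continuous and positively homogeneous, $\psi(z)\ge c\sum_i|z_i|$ for some $c>0$.

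The sum of $2^{-\psi(z)}$ over any translate of $\mathbb Z^n$ is thus bounded by a constant depending only on $n$. Summing over the classes and using (1) gives $|L|=O(k^{1/n}G^{(n-1)/n})$. Proposition 3 completes the proof. □

For four and five objectives there is only one threshold, so the answer is complete. For $G=k^{1+\gamma}$ with fixed $\gamma>0$,

$$K(k,G)=\begin{cases}\Theta\big(\min\{k^2,\ k^{1/2}G^{1/2}\}\big)&\text{if }m=4,\\ \Theta\big(\min\{k^2,\ k^{1/3}G^{2/3}\}\big)&\text{if }m=5.\end{cases}$$

### 5.3. Comparison with one call per cell

Per Pareto-optimal vector, visiting every cell costs $k^\gamma$ calls, and the worst-case bound of [11] allows $k^{m-2}$ calls. Theorem 1 gives an exponent whose reciprocal is the sum of the reciprocals of these two exponents.

**Corollary 1.** *Fix $m\ge4$ and $0<\gamma\le m-2$. On problems with $G\le k^{1+\gamma}$, Algorithm 1 makes $O(k^{1+\alpha})$ calls, where*

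$$\frac1\alpha=\frac1\gamma+\frac1{m-2}.$$

**Proof.** Let $g=1+n/\gamma\ge2$ and $d=\lfloor g\rfloor$. The right-hand side of (3) is nonpositive, so $g+Bg/(g-1)\le A$. Multiplying by $n/g=\alpha$ gives $n+B\gamma\le A\alpha$. Now apply Theorem 1. □

Since $\alpha<\gamma$, one call per cell is wasteful by a power of $k$ whenever the grid is larger than the front by a power of $k$. Together with Theorem 2, this improves both earlier bounds for every $\gamma>0$ below the last threshold.

For $G=k^{m/2}$, the corollary gives $O(k^{(m+1)/3})$. By Theorem 2, this is optimal when $3$ divides $m-2$. For example, with fourteen objectives and $k^7$ cells, both earlier bounds are $O(k^7)$, whereas the true worst case is $\Theta(k^5)$.

## 6. Conclusion

We have bounded the number of subproblems needed to generate a Pareto front in terms of the sizes of the front and of its adaptive grid. For a fixed number $m\ge4$ of objectives and deterministic methods based on an exact box-constrained solver, the smallest grid that forces a given integer power of $k$ has a simple form. The optimized objective is paired with one constrained objective, and the other objectives are split into independent blocks of nearly equal size.

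The upper bounds require no new implementation. They count the local lower bounds of the front and therefore apply to every method that uses a constant number of calls per Pareto-optimal vector and per local lower bound of the front. They concern solver calls only, and no attempt has been made to optimize their dependence on $m$.

For $m\ge6$, the exact exponent strictly between two consecutive positive thresholds remains open. Theorem 2 confines it to an interval of length at most $1/3$. The first unresolved case is that of six objectives and $k^{7/3}<G<k^5$.
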